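# Estimating and Certifying the Best Attainable Brain Score of Ridge Encoding Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise ceilings are meant to tell whether an encoding model of the brain can still be improved. When subjects differ and see each stimulus once, the estimators in use give at best lower bounds, which cannot show that a benchmark is saturated. We study instead the *attainable ceiling*: the supremum of the brain score over all feature spaces, when a ridge readout with one penalty for all units and subjects is fitted on $T$ stimuli. Subjects are drawn independently from a population, with no bound on the number of latent signals.

For the $R^2$ score, we assume a fixed white noise floor, and that no principal component of a recording carries more than a fraction $1/r$ of its variance. We prove that leave-one-out prediction (LOOP), suitably penalized, estimates the attainable ceiling at the minimax rate. This requires order $T/r$ subjects. Certifying a given model is cheaper. For models with bounded residuals, we construct a minimax optimal upper confidence bound on the improvement that any other model could achieve. In the worst case, order $(T/r)^{2/3}$ subjects are necessary and sufficient to certify an optimal model. Under leave-one-stimulus-out cross-validation, this falls to $(T/r)^{1/2}$ for a model whose regularized kernel has a bounded diagonal and matches that of the population. For the mean Pearson correlation, order $T$ subjects suffice for every population, and for $r=1$ neither estimation nor certification is possible with fewer.

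## 1 Introduction

Computational models of perception and language are routinely ranked by how well their features predict neural recordings through a fitted linear readout (Yamins et al., 2014; Schrimpf et al., 2021). When progress on such a benchmark slows, there are two possible reasons. Better models may exist and remain undiscovered, or the benchmark may have nothing more to give.

Noise ceilings were introduced to separate these cases, and they can be estimated when stimuli are repeated under identical conditions (Sahani and Linden, 2002; Schoppe et al., 2016). Many experiments instead present each stimulus once to each of several subjects. For such data, Schrimpf et al. (2021) proposed LOOP, which predicts each subject from the others. Maier et al. (2026) showed that when subjects mix the latent signals differently, the usual estimators provide at best lower bounds on the noise ceiling. They also observed that LOOP saturates below the noise ceiling for a finite number of stimuli, and left its theory open. A model that matches any of these estimates may therefore still be far from the best one.

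Statisticians have studied the related problem of assessing the best linear predictor with too few samples to learn it. Dicker (2014) treated isotropic Gaussian covariates. Kong and Valiant (2018) allowed an unknown covariance, for covariates that are linear images of independent coordinates and responses that follow a linear model. They also showed that a sublinear sample size is impossible without restrictions, and Müller et al. (2025) established general limits on distribution-free bounds for the risk of a model class. The positive results do not apply to brain recordings, whose covariance is unknown and whose distribution has no product structure. Our certificate draws instead on closeness testing of discrete distributions, where the exponent $2/3$ is classical (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016).

Here we determine how many subjects are needed to decide whether a better ridge encoding model exists. The starting point is that such a model acts on every unit of every subject through one and the same matrix. The best achievable score is therefore identified without separating signal from noise, much as in representational similarity analysis (Nili et al., 2014). We show that LOOP converges to this score. We then construct certificates of saturation that need polynomially fewer subjects than estimation does, and prove matching lower bounds. Finally, we show that this saving is available for $R^2$ but not for the mean Pearson correlation.

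## 2 Background

Each of $n$ subjects is recorded with $m$ units on the same $T$ training stimuli and $T'$ test stimuli. Subject $\ell$ yields training responses $X_\ell\in\mathbb R^{m\times T}$ and test responses $Y_\ell\in\mathbb R^{m\times T'}$. No correspondence between the units of different subjects is needed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and scale the recordings so that $\|X_\ell\|=\|Y_\ell\|=1$. If centering or filtering confines the training responses to a subspace, we work in an orthonormal basis of that subspace and let $T$ be its dimension.

**Encoding Models and Brain Scores.** A model supplies features $\Psi$ for the training stimuli and $\Psi'$ for the test stimuli, with one row per stimulus and any number of columns. Ridge regression with penalty $\lambda$, fitted separately to each unit, predicts

$$\widehat Y_\ell=X_\ell H,\qquad H=(\Psi\Psi^\top+\lambda I)^{-1}\Psi\Psi'^\top. \tag{1}$$

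The readout weights differ between subjects, but $H$ does not. The population score of the model is

$$S(H)=\mathbb E\big[\|Y\|^2-\|Y-XH\|^2\big].$$

For z-scored units, this is the test $R^2$ averaged over units and subjects.

**Attainable Ceiling.** We define the attainable ceiling and the *headroom* of a model as

$$AC=\sup_{\Psi,\Psi',\lambda}S(H),\qquad \Delta=AC-S(H).$$

A *certificate* is a statistic $U\ge0$ with $\mathbb P(U\ge\Delta)\ge0.9$ for every population allowed by the assumptions. A small value of $U$ rules out a large improvement by any feature space.

**Leave-One-Out Prediction.** LOOP uses all units of the other subjects as features. By (1), its ridge version with $R^2$ scoring is

$$\widehat{AC}^{\,\mathrm{LOOP}}=1-\frac1n\sum_\ell\|Y_\ell-X_\ell\widehat H_{-\ell}\|^2,\qquad 
\widehat H_{-\ell}=\Big(\sum_{j\ne\ell}X_j^\top X_j+\lambda I\Big)^{-1}\sum_{j\ne\ell}X_j^\top Y_j. \tag{2}$$

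## 3 Results

### 3.1 Population Model of Brain Recordings

Following Maier et al. (2026), each subject has attributes $\theta$. The signal is the conditional mean of the recording given $\theta$, and the noise is the remainder. We keep the stimuli fixed and sample the subjects.

**Notation and assumptions.** Let $G=\mathbb E[X^\top X]$ and $B=\mathbb E[X^\top Y]$. We use four assumptions, stated formally in Appendix A.1.

1. Subjects are independent draws from one population.
2. The leading principal component of a subject's training responses carries at most a fraction $1/r$ of their variance. This always holds with $r=1$.
3. $G\succeq\delta I/T$. This holds if the noise has a temporally white component that carries a fraction $\delta$ of the variance.
4. The model to be certified is fixed in advance, and its $R^2$ is at least $-3$ on every subject.

We make no assumption on the number $K$ of latent signals or on the similarity of the mixing weights. The noise may be non-Gaussian, depend on the signal, and be correlated across units and time. The rates are expressed through

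$$d=T/r,\qquad D=d/\delta.$$

Optimality is meant in the worst case and up to constants, for fixed $\delta\le1/2$. For convenience, the lower bounds take $m=r$ and require $r$ to divide $T$.

### 3.2 The Attainable Ceiling and LOOP

As shown in Proposition 1, $AC=\operatorname{tr}(B^\top G^{-1}B)$. To compare it with the noise ceiling, let $NC^2$ be the share of the test variance that is signal. Suppose that the latent signals are orthonormal on both stimulus sets, that the noise is white with total variance $\sigma^2$, and that the second-moment matrix of the mixing weights has eigenvalues $\mu_k$. Then

$$NC^2=\sum_{k=1}^K\mu_k,\qquad AC=\sum_{k=1}^K\frac{\mu_k^2}{\mu_k+\sigma^2/T}. \tag{3}$$

The gap can be large. With $K=T$ equally strong signals, $AC=NC^4$, so a benchmark with $NC^2=0.3$ is saturated at $R^2=0.09$.

**LOOP estimator.** Under Assumptions 1–3, for $n\ge D$ and $\lambda=\sqrt{n\delta/(rT)}$, Theorem 1 gives

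$$\mathbb E\big|\widehat{AC}^{\,\mathrm{LOOP}}-AC\big|\le30\sqrt{D/n}.$$

No estimator has a better rate. This explains the plateau of LOOP at finite $T$: the error that remains as $n\to\infty$ is one that every model of the form (1) also incurs.

### 3.3 Certifying a Model on a Fixed Split

The matrix $M_\ell=X_\ell^\top(Y_\ell-X_\ell H)$ is the direction in which $H$ should move to fit subject $\ell$ better. At an optimal model these directions average to zero, so we measure their agreement across subjects. Half of the subjects are used to damp the dominant response patterns, which would otherwise make this measurement too noisy. With $k=\lfloor n/2\rfloor$, set

$$Q=\Big(I+r\sum_{\ell\le k}X_\ell^\top X_\ell\Big)^{-1},\qquad 
\widehat V=\frac{T/\delta}{k(k-1)}\sum_{\substack{k<\ell,\ell'\le2k\\ \ell\ne\ell'}}\langle M_\ell,QM_{\ell'}\rangle,$$

$$U=40\Big(1+\frac kD\Big)[\widehat V]_++C_0\,\varepsilon_n,\qquad \varepsilon_n=\frac D{n^{3/2}}+\frac{\sqrt D}n, \tag{4}$$

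where $[x]_+=\max(x,0)$ and $C_0$ is an absolute constant. The computation takes one matrix inversion and some matrix products.

Our main result, Theorem 2, states that under Assumptions 1–4, $U$ is a certificate and

$$\mathbb E\,U\le C\left[\Big(1+\frac Dn\Big)\Delta+\frac D{n^{3/2}}+\frac{\sqrt D}n\right]. \tag{5}$$

None of these terms can be improved while the bound is below a constant. An optimal model can thus be certified to fixed accuracy with order $d^{2/3}$ subjects, although estimating the ceiling without such a model requires order $d$. The first term measures how close to optimal the model must be for this saving to apply.

### 3.4 Certifying a Model under Cross-Validation

Suppose now that each of $T$ stimuli is held out in turn. Let $Z_\ell\in\mathbb R^{m\times T}$ be the whole recording, and impose Assumptions 1–3 on $Z$. The population and the model are described by

$$\Gamma=\mathbb E[Z^\top Z],\qquad \Gamma_0=\frac{\Psi\Psi^\top+\lambda I}{\operatorname{tr}(\Psi\Psi^\top+\lambda I)}.$$

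Here $\Gamma$ is the mean representational similarity matrix of the population, including noise.

By Theorem 3, a model with $\Gamma_0=\Gamma$ is optimal. The converse holds unless $\Gamma_0$ splits the stimuli into unrelated groups. An optimal model therefore already specifies which response patterns to damp. For models with $\Gamma_0\succeq\delta I/T$ and diagonal entries at most $1/(\delta T)$, this yields a certificate whose expectation at $\Gamma=\Gamma_0$ is of order $\sqrt d/n$. This order is optimal.

### 3.5 Ceiling for the Mean Pearson Correlation

Many benchmarks average a Pearson correlation over units. The corresponding ceiling has no formula like (3), but it can be estimated by maximizing the observed score over $H$. Although $H$ has $TT'$ entries, Theorem 4 shows that the expected error is at most $C\sqrt{T/n}$, under Assumption 1 alone. If each unit selects its own penalty from a fixed grid by cross-validated squared error, the bound becomes $CT/\sqrt n$, with $C$ depending on the grid size.

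For this score, certification is not sublinear. Even under Assumptions 2 and 3, estimation and certification both have worst-case error at least $c\min\{1,\sqrt{d/n}\}$. For $r=1$ this matches the upper bound.

## 4 Discussion

Heterogeneity between subjects obscures the noise ceiling, because a signal private to one subject looks like noise. It does not prevent bounding the score of ridge encoding models, since they apply the same operator to all subjects. Table 1 collects the resulting sample sizes.

**Table 1.** Worst-case order of the number of subjects needed for a small error $\varepsilon$, with $d=T/r$, fixed $\delta$ and a common ridge penalty.

| Score | Estimating the ceiling | Certifying an optimal model |
|---|---|---|
| $R^2$, fixed split | $d/\varepsilon^2$ | $(d/\varepsilon)^{2/3}+d^{1/2}/\varepsilon$ |
| $R^2$, leave-one-stimulus-out | not determined here | $d^{1/2}/\varepsilon$ (model as in Sec. 3.4) |
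| Mean Pearson, $r=1$ | $T/\varepsilon^2$ | $T/\varepsilon^2$ |

The results suggest three practices. LOOP should be read as an estimate of the best achievable score for the available training set. A claim of saturation should rest on an upper bound such as (4), since matching LOOP with few subjects does not establish one. Benchmarks intended to support such claims should report $R^2$ alongside correlations.

**Limitations.** We do not estimate the true noise ceiling. The sublinear certificates compare a model with all predictors of the form $XH$. They do not cover competitors that use unit-specific penalties, partial least squares or other readouts that are nonlinear in the recordings. They also require known values of $r$ and $\delta$.

The lower bounds use deliberately difficult populations, and those for certification use the model that predicts zero. Particular populations, or random train–test splits, may be easier. The Pearson estimator is a statistical result only: its maximization contains agnostic learning of halfspaces, which is NP-hard (Guruswami and Raghavendra, 2009). Finally, our constants are conservative, and we have not evaluated the certificates on recorded data.

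## A Mathematical derivations

### A.1 Assumptions and conventions

**Assumption 1 (independent subjects).** The pairs $(X_\ell,Y_\ell)$ are independent copies of $(X,Y)$, with $\|X\|=\|Y\|=1$.

**Assumption 2 (spread of variance).** $\|X\|_{\mathrm{op}}^2\le1/r$ almost surely.

**Assumption 3 (noise floor).** $G\succeq\delta I/T$, where $0<\delta\le1$.

**Assumption 4 (bounded residual).** $H$ is deterministic and $\|Y-XH\|\le2$ almost surely.

We call a population *admissible* if it satisfies Assumptions 1–3. The letters $c,C$ denote positive absolute constants that may change from line to line.

In the proofs of Theorems 1(a) and 2(a) we use *rescaled units*. We multiply $X$ by $\sqrt{T/\delta}$, divide $H$ by the same factor, and multiply the penalty in (2) by $T/\delta$. All predictions are unchanged, and

$$G\succeq I,\qquad \|X\|_{\mathrm{op}}^2\le D. \tag{6}$$

In particular, $D\ge1$.

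### A.2 The attainable ceiling

The next proposition applies classical best linear prediction to the matrix $H$. For related formulas, see Rasmussen and Williams (2006), and for optimal linear prediction rules, Ayme and Loureiro (2025).

**Proposition 1 (closed form).** Suppose that $(X,Y)$ has finite second moments and that $G$ is invertible.

(a) The ceiling is attained at $H^*=G^{-1}B$, and

$$AC=\langle B,G^{-1}B\rangle,\qquad \Delta=\langle M,G^{-1}M\rangle,\qquad M:=B-GH.$$

(b) Let $Y^*=\mathbb E[Y\mid\theta]$ and $NC^2=\mathbb E\|Y^*\|^2$. If $\mathbb E[Y-Y^*\mid\theta,X]=0$, then $AC\le NC^2$.

(c) Suppose in addition that $X=W\Phi^\top+\eta$ and $Y^*=W\Phi'^\top$, where $W$ is determined by $\theta$ and the fixed matrices $\Phi,\Phi'$ have $K$ orthonormal columns. If $\mathbb E[\eta\mid\theta]=0$ and $\mathbb E[\eta^\top\eta]=\sigma^2I/T$, then (3) holds with $\mu_k$ the eigenvalues of $\Lambda=\mathbb E[W^\top W]$.

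*Proof.* (a) Every matrix $H$ is of the form (1), with $\Psi=I$ and $\Psi'=(1+\lambda)H^\top$. Completing the square gives

$$S(H)=2\langle H,B\rangle-\langle H,GH\rangle=\langle B,G^{-1}B\rangle-\langle M,G^{-1}M\rangle.$$

(b) The cross terms vanish, so $S(H)=\mathbb E\|Y^*\|^2-\mathbb E\|Y^*-XH\|^2$.

(c) We have $NC^2=\operatorname{tr}\Lambda$, $G=\Phi\Lambda\Phi^\top+\sigma^2I/T$ and $B=\Phi\Lambda\Phi'^\top$. Substitute these in (a). ∎

### A.3 Populations used in the lower bounds

Let $r$ be an integer dividing $T$, and let $m=r$. Divide the training stimuli into $d$ blocks of size $r$. For $x\in[d]$, let $E_x\in\mathbb R^{r\times T}$ equal the identity on block $x$ and zero elsewhere. Fix $Y_0$ with $\|Y_0\|=1$.

**Definition 1 (focal and diffuse subjects).**

- A *focal subject of type* $(x,s)$, with $s=\pm1$, has $X=E_x/\sqrt r$ and $Y=sY_0$.
- A *diffuse subject with coupling* $a\in[0,1]$ has $X=\sum_xs_xE_x/\sqrt T$ and $Y=sY_0$. Here the $s_x$ are independent uniform signs, and $s$ is a sign with $\mathbb E[s\mid s_1,\dots,s_d]=as_1$.

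Both kinds satisfy $\|X\|=1$ and $\|X\|_{\mathrm{op}}^2=1/r$. Diffuse subjects have $\mathbb E[X^\top X]=I/T$. Hence a mixture in which they have probability at least $1/2$ is admissible for every $\delta\le1/2$.

In these mixtures $G$ is a multiple of the identity on each block, so Proposition 1 gives two formulas. First, let $P_{a,p}$ give probability $1-p$ to diffuse subjects with coupling $a$, and probability $p/2$ to each type $(1,\pm1)$. Then

$$AC(P_{a,p})=\frac{(1-p)^2a^2}{1-p+pd}. \tag{7}$$

Second, if diffuse subjects with coupling $0$ have probability $w$ and type $(x,s)$ has probability $p_{x,s}$, then

$$AC=\sum_x\frac{(p_{x,+}-p_{x,-})^2}{p_{x,+}+p_{x,-}+w/d}. \tag{8}$$

For the model $H=0$, Assumption 4 holds and $\Delta=AC$.

We use the following standard facts.

- **Divergences.** $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.
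- **Mixtures.** If $P_v$ has density $L_v$ with respect to $P_0$, and $v,v'$ are independent draws from a prior, then
$$1+\chi^2\big(\mathbb E_vP_v^{\otimes n},P_0^{\otimes n}\big)=\mathbb E_{v,v'}\big(\mathbb E_0[L_vL_{v'}]\big)^n. \tag{9}$$
- **Estimators.** If the ceilings of all $P_v$ differ from that of $P_0$ by at least $t$, and the two data laws have $\mathrm{TV}\le1/2$, then every estimator has worst-case expected error at least $t/8$.
- **Certificates.** If all $P_v$ are admissible with $\Delta\ge t$, and $\mathrm{TV}\le1/4$, then every certificate has $\mathbb P_0(U\ge t)\ge0.65$. Hence $\mathbb E_0U\ge t/2$.

### A.4 Leave-one-out prediction

**Theorem 1 (LOOP is minimax optimal).**

(a) Under Assumptions 1–3, if $n\ge\max(2,D)$ and $\lambda=\sqrt{n\delta/(rT)}$, then

$$\mathbb E\,\widehat{AC}^{\,\mathrm{LOOP}}\le AC,\qquad \mathbb E\big|\widehat{AC}^{\,\mathrm{LOOP}}-AC\big|\le30\sqrt{D/n}.$$

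(b) Let $\delta\le1/2$ and let $m=r$ divide $T$. For every $n$, every estimator of $AC$ has expected absolute error at least $c\min\{1,\sqrt{d/n}\}$ on some admissible population.

*Proof.* (a) We use a leave-one-out stability argument in the manner of Zhang (2003). Put $\tau=\sqrt{D/n}\le1$. In rescaled units the penalty is $n\tau$. Let

$$L_n(H)=\frac1n\sum_\ell\|Y_\ell-X_\ell H\|^2,$$

and let $\widehat H$ minimize $L_n(H)+\tau\|H\|^2$. With $A_\ell=\sum_{j\ne\ell}X_j^\top X_j+n\tau I$, the normal equations give $A_\ell(\widehat H-\widehat H_{-\ell})=X_\ell^\top(Y_\ell-X_\ell\widehat H)$. Therefore

$$Y_\ell-X_\ell\widehat H_{-\ell}=(I+X_\ell A_\ell^{-1}X_\ell^\top)(Y_\ell-X_\ell\widehat H).$$

By (6), the first factor has operator norm at most $1+D/(n\tau)=1+\tau$. Also, $\|H^*\|^2\le\langle H^*,GH^*\rangle=AC\le1$. The loss $\widehat L=1-\widehat{AC}^{\,\mathrm{LOOP}}$ thus satisfies

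$$\widehat L\le(1+\tau)^2L_n(\widehat H)\le(1+\tau)^2\big(L_n(H^*)+\tau\big).$$

Each term of $L_n(H^*)$ has mean $L^*=1-AC\le1$ and is at most $(1+\sqrt D)^2\le4D$. Hence $\operatorname{Var}L_n(H^*)\le4\tau^2$, and

$$\mathbb E[\widehat L-L^*]_+\le(1+\tau)^2-1+(1+\tau)^2(2\tau+\tau)\le15\tau.$$

Since $\widehat H_{-\ell}$ is independent of subject $\ell$, we have $\mathbb E\widehat L\ge L^*$. This proves the first claim, and it gives $\mathbb E|\widehat L-L^*|\le2\,\mathbb E[\widehat L-L^*]_+\le30\tau$.

(b) Let $t=\min\{1,\sqrt{d/n}\}$, $p_0=1/(4d)$ and $p_1=(1+t)p_0$. Write $f(p)=AC(P_{1,p})$. On $[0,1/(2d)]$, formula (7) gives $f\ge1/4$ and

$$-(\log f)'=\frac2{1-p}+\frac{d-1}{1+p(d-1)}\ge\frac{2d}3.$$

Thus $f(p_0)-f(p_1)\ge t/24$. The Kullback–Leibler divergence between the two samples is at most

$$\frac{n(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{nt^2}{3d}\le\frac13.$$

So $\mathrm{TV}<1/2$, and the claim follows from Appendix A.3. ∎

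### A.5 Certificate on a fixed split

The matrix $Q$ plays the role of the sample-based flattening of Diakonikolas and Kane (2016). The first inequality below is a block version of the exchangeability argument in Lemma 3 of Mourtada and Rosasco (2022).

**Lemma 1 (flattening).** Let $X_1,\dots,X_k$ be independent copies of a matrix satisfying (6). Put $Q=(I+D^{-1}\sum_{\ell\le k}X_\ell^\top X_\ell)^{-1}$ and $\bar Q=\mathbb EQ$. Then

$$\mathbb E[QGQ]\preceq\frac{4D}k\,\bar Q,\qquad \bar Q\preceq\frac{4D}k\,G^{-1}.$$

*Proof.* Let $X$ be a further independent copy, and let $Q_+=(Q^{-1}+X^\top X/D)^{-1}\preceq Q$. The resolvent identity gives

$$XQ=(I+XQX^\top/D)\,XQ_+.$$

Since $Q\preceq I$, the first factor has operator norm at most $2$. Hence $QX^\top XQ\preceq4Q_+X^\top XQ_+$. The matrix $Q_+$ is a symmetric function of the $k+1$ copies, so averaging over them gives

$$\mathbb E[QGQ]\preceq\frac{4D}{k+1}\,\mathbb E\big[Q_+(Q_+^{-1}-I)Q_+\big]\preceq\frac{4D}k\,\bar Q.$$

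Next, $\mathbb E[(Q-\bar Q)G(Q-\bar Q)]\succeq0$ implies $\bar QG\bar Q\preceq(4D/k)\bar Q$. Multiplying on both sides by $\bar Q^{-1}$ gives $G\preceq(4D/k)\bar Q^{-1}$. Inversion proves the second inequality. ∎

**Theorem 2 (optimal certificate).**

(a) There is an absolute constant $C_0$ such that, under Assumptions 1–4 and for $n\ge4$, the statistic (4) satisfies $\mathbb P(U\ge\Delta)\ge0.9$ and the bound (5).

(b) Let $\delta\le1/2$, let $m=r$ divide $T$, and let $H=0$. For every certificate $U$ and every $h\in[0,1]$, some admissible population with $\Delta\le h$ has

$$\mathbb E\,U\ge c\min\left\{1,\ \Big(1+\frac dn\Big)h+\frac d{n^{3/2}}+\frac{\sqrt d}n\right\}.$$

*Proof of (a).* In rescaled units, $Q$ is the matrix of Lemma 1, and $\widehat V$ is the average of $\langle M_\ell,QM_{\ell'}\rangle$ over distinct subjects of the second half. Its mean given $Q$ is $V=\langle M,QM\rangle$, where $M=\mathbb EM_\ell$. Put $\rho=1+k/D$.

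**(1) Comparison of $V$ and $\Delta$.** Let $N=G^{-1}M$. By Cauchy–Schwarz,

$$\Delta^2=\langle M,N\rangle^2\le V\,\langle N,Q^{-1}N\rangle.$$

Since $G\succeq I$,

$$\mathbb E\langle N,Q^{-1}N\rangle=\|N\|^2+\frac kD\langle N,GN\rangle\le\rho\Delta.$$

Markov's inequality now gives the first bound below, and Lemma 1 gives the second:

$$\mathbb P(\rho V\ge\Delta/20)\ge0.95,\qquad \mathbb EV\le\frac{4D}k\Delta. \tag{10}$$

**(2) Fluctuations of $\widehat V$.** Let $\ell\ne\ell'$ belong to the second half. The variance formula for a U-statistic of order two, applied conditionally on $Q$, gives

$$\mathbb E(\widehat V-V)^2\le\frac4k\,\mathbb E\langle M_\ell,QM\rangle^2+\frac4{k^2}\,\mathbb E\langle M_\ell,QM_{\ell'}\rangle^2.$$

For a fixed matrix $F$, we have $\langle M_\ell,QF\rangle=\langle Y_\ell-X_\ell H,X_\ell QF\rangle$. Assumption 4 and Lemma 1 imply

$$\mathbb E\langle M_\ell,QF\rangle^2\le4\langle F,\mathbb E[QGQ]F\rangle\le\frac{16D}k\langle F,\bar QF\rangle.$$

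We apply this with $F=M$, using (10). We also apply it with $F=M_{\ell'}$, conditionally on subject $\ell'$, using $\|M_{\ell'}\|^2\le4D$ and $\|\bar Q\|_{\mathrm{op}}\le\min\{1,4D/k\}$. The result is

$$\mathbb E(\widehat V-V)^2\le\frac{256D^2}{k^3}\Big(\Delta+\min\{1,4D/k\}\Big).$$

If $k\le D$, then $\rho\le2$. Since $\Delta\le\mathbb E\|Y-XH\|^2\le4$, the right side times $\rho^2$ is then at most $CD^2/k^3$. If $k>D$, then $\rho\le2k/D$, and that product is at most $C(\Delta/k+D/k^2)$. As $D\ge1$, in both cases

$$\rho^2\,\mathbb E(\widehat V-V)^2\le C(\Delta\varepsilon_n+\varepsilon_n^2). \tag{11}$$

**(3) Coverage and size.** By (11) and Chebyshev's inequality, there is an absolute constant $C_0$ such that, with probability at least $0.95$,

$$\rho|\widehat V-V|\le\sqrt{20C(\Delta\varepsilon_n+\varepsilon_n^2)}\le\frac{\Delta+C_0\varepsilon_n}{40}.$$

Together with (10), this gives $40\rho\widehat V\ge\Delta-C_0\varepsilon_n$ with probability at least $0.9$. On that event $U\ge\Delta$. Finally, (10) and (11) yield

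$$\rho\,\mathbb E[\widehat V]_+\le\rho\,\mathbb EV+\rho\,\mathbb E|\widehat V-V|\le4(1+D/k)\Delta+C(\Delta+\varepsilon_n),$$

which proves (5). ∎

*Proof of (b).* It suffices to obtain each of the three terms, truncated at $1$, on a separate population.

**(1) The term $(1+d/n)h$.** Take $p=1/(4n)$ and $a^2=\min\{1,h(1+pd)\}$. By (7), the headroom under $P_{a,p}$ is at most $a^2/(1+pd)\le h$, and the headroom under $P_{a,0}$ is $a^2$. The two samples have $\mathrm{TV}\le np=1/4$. Hence $\mathbb EU\ge a^2/2$ under $P_{a,p}$.

**(2) The term $\sqrt d/n$.** We use the perturbation of Paninski (2008). In (8), take $w=1/2$ and $p_{x,s}=(1+\beta sv_x)/(4d)$, with $v$ uniform on $\{\pm1\}^d$. Then $\Delta=\beta^2/4$. Compare this mixture with the population $\beta=0$, which has $\Delta=0$. By (9),

$$1+\chi^2=\mathbb E\Big(1+\frac{\beta^2}{2d}\sum_xv_xv'_x\Big)^n\le\cosh\Big(\frac{n\beta^2}{2d}\Big)^d\le\exp\Big(\frac{n^2\beta^4}{8d}\Big).$$

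For $\beta^2=\min\{1,\sqrt d/n\}$ this gives $\mathrm{TV}<1/4$. So $\mathbb EU\ge\beta^2/8$ under the unperturbed population.

**(3) The term $d/n^{3/2}$.** We may assume $n\le d$, since otherwise step (2) gives a larger bound. We adapt the heavy and light construction from closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016).

Put $\gamma=1/50$, $b=\gamma n/d$ and $\beta^2=\min\{1,d/n^{3/2}\}$. Independently for each block $x$, declare it *heavy* with probability $b$ and *light* otherwise, and draw a uniform sign $v_x$. Assign the following weights:

- $25n$ to diffuse subjects with coupling $0$;
- $1$ to type $(x,s)$ if $x$ is heavy;
- $b(1+\beta sv_x)$ to type $(x,s)$ if $x$ is light.

Normalizing these weights defines a random population, whose law we call the alternative prior. The null prior is defined in the same way with $\beta=0$, and always has $\Delta=0$.

By Markov's inequality, with probability at least $1-2\gamma=0.96$ there are at most $n/2$ heavy blocks. On this event the total weight lies between $25n$ and $27n$, the population is admissible, and at least $d/2$ blocks are light. Under the alternative, (8) then gives

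$$\Delta\ge\frac d2\cdot\frac{\big(2b\beta/(27n)\big)^2}{2/d}=\Big(\frac{\gamma\beta}{27}\Big)^2=:t.$$

Now draw an independent Poisson number of subjects of each kind, with mean equal to its weight. Under either prior, the pairs of counts of types $(x,+1)$ and $(x,-1)$ are independent across blocks. Let $q_0$ and $q_1$ be the laws of one such pair under the null and the alternative. Then

$$q_0(i,j)\ge\frac{be^{-2}}{i!\,j!},\qquad q_1(i,j)-q_0(i,j)=(1-b)\frac{e^{-2b}b^{i+j}}{i!\,j!}(R_{ij}-1),$$

where

$$R_{ij}=\tfrac12\big[(1+\beta)^i(1-\beta)^j+(1-\beta)^i(1+\beta)^j\big].$$

This is an even polynomial in $\beta$ with constant term $1$, and its coefficients have absolute sum at most $2^{i+j}$. Hence $|R_{ij}-1|\le2^{i+j}\beta^2$, and $R_{ij}=1$ when $i+j\le1$. It follows that

$$\chi^2(q_1,q_0)\le\frac{e^2\beta^4}b\sum_{u\ge2}\frac{(8b^2)^u}{u!}\le64e^2\beta^4b^3.$$

Thus $d\,\chi^2(q_1,q_0)\le64e^2\gamma^3<0.004$. Given the counts, the data have the same law under both priors. The two Poisson experiments therefore have $\mathrm{TV}\le\frac12\sqrt{e^{0.004}-1}<0.05$.

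Apply $U$ to the first $n$ subjects in a random ordering, and output $0$ if there are fewer than $n$. The latter has probability below $0.05$, by Chebyshev's inequality for the diffuse count. Otherwise, given the population, these $n$ subjects are independent draws from it.

The output is at least $t$ with probability at least $0.9-0.04-0.05=0.81$ under the alternative prior. The same event has probability at least $0.76$ under the null prior. After discarding the inadmissible null populations, which have prior probability at most $0.04$, we find an admissible population with $\Delta=0$ and $\mathbb P(U\ge t)\ge0.72$. ∎

### A.6 Certificate under cross-validation

Assume that the $Z_\ell$ are independent copies of $Z$, with $\|Z\|=1$, $\|Z\|_{\mathrm{op}}^2\le1/r$ and $\Gamma\succeq\delta I/T$. In this subsection the columns are the stimuli themselves. The last condition then excludes centering over these same stimuli, which would reveal each held-out response.

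Put $\Omega=\Gamma_0^{-1}$. The ridge residual at a held-out stimulus $t$ is $Za_t$, where $a_t=\Omega e_t/\Omega_{tt}$ (Rasmussen and Williams, 2006, Sec. 5.4.2). The cross-validated score is therefore $1-\sum_ta_t^\top\Gamma a_t$. Let $\Delta^{\mathrm{cv}}$ be its distance from the supremum over all models.

Following the U-statistic approach to covariance testing (Chen et al., 2010), define

$$J_\ell=\Omega^{1/2}Z_\ell^\top Z_\ell\,\Omega^{1/2},\qquad \widehat\zeta=\frac1{Tn(n-1)}\sum_{\ell\ne\ell'}\langle J_\ell-I,J_{\ell'}-I\rangle,$$

$$\kappa=\frac{\sqrt d}{\delta n},\qquad U^{\mathrm{cv}}=2\delta^{-3}[\widehat\zeta]_++280\,\delta^{-4}\kappa.$$

**Theorem 3 (cross-validated scores).** Under these assumptions, the following hold.

(a) There is a model with $\Gamma_0=\Gamma$, and every such model has $\Delta^{\mathrm{cv}}=0$. Conversely, if $\Delta^{\mathrm{cv}}=0$ and the graph of nonzero entries of $\Gamma_0$ is connected, then $\Gamma_0=\Gamma$.

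(b) Let $n\ge2$, and fix a model with $\Gamma_0\succeq\delta I/T$ and $\max_t(\Gamma_0)_{tt}\le1/(\delta T)$. Then $U^{\mathrm{cv}}$ is a certificate for $\Delta^{\mathrm{cv}}$. Whenever $\Gamma=\Gamma_0$, it satisfies $\mathbb EU^{\mathrm{cv}}\le C\delta^{-5}\sqrt d/n$.

(c) Let $\delta\le1/2$, let $m=r$, let $2r$ divide $T$, and let $\Gamma_0=I/T$. Every certificate has expectation at least $c\min\{1,\sqrt d/n\}$ on some population with $\Gamma=\Gamma_0$.

*Proof.* (a) Among vectors whose $t$-th entry is $1$, the form $\|a\|_\Gamma^2=a^\top\Gamma a$ has the unique minimizer $a_t^*=\Gamma^{-1}e_t/(\Gamma^{-1})_{tt}$. The model with $\lambda=\delta/T$ and $\Psi=(\Gamma-\lambda I)^{1/2}$ has $\Gamma_0=\Gamma$, so it attains all these minima. Hence

$$\Delta^{\mathrm{cv}}=\sum_t\|a_t-a_t^*\|_\Gamma^2.$$

If this vanishes, then $\Gamma\Omega$ is diagonal, so $\Gamma_{ij}=c_i(\Gamma_0)_{ij}$ for some numbers $c_i$. Symmetry and connectedness force the $c_i$ to be equal. Both matrices have trace $1$, so $\Gamma=\Gamma_0$.

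(b) **(1) Bounding the headroom.** Let $J=\mathbb EJ_\ell=\Omega^{1/2}\Gamma\Omega^{1/2}$ and $\zeta=\|J-I\|^2/T$. The vector $a_t^*$ is the $\Gamma$-orthogonal projection of $a_t$ onto the line spanned by $\Gamma^{-1}e_t$. Also, $1/\Omega_{tt}\le(\Gamma_0)_{tt}\le1/(\delta T)$. Therefore

$$\Delta^{\mathrm{cv}}\le\sum_t\frac{\|\Omega e_t-\Gamma^{-1}e_t\|_\Gamma^2}{\Omega_{tt}^2}\le\frac{\operatorname{tr}[\Omega(J-2I+J^{-1})]}{\delta^2T^2}\le\delta^{-3}\zeta.$$

The last step uses $J-2I+J^{-1}\succeq0$ and $\Omega\preceq(T/\delta)J$. We also have the crude bound

$$\Delta^{\mathrm{cv}}\le\sum_t\|a_t\|_\Gamma^2\le(\delta T)^{-2}\operatorname{tr}(\Omega\Gamma\Omega)\le\delta^{-4}.$$

**(2) Variance.** Each $J_\ell$ is positive semidefinite, with operator norm at most $D$ and trace at most $T/\delta$. Thus $0\le\langle J_1,J_2\rangle\le DT/\delta$, while $\mathbb E\langle J_1,J_2\rangle=\|J\|^2\le2T(1+\zeta)$.

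Let $\mathcal C$ be the covariance matrix of $J_1$, viewed as a vector. It is dominated by the second-moment matrix, so

$$\|\mathcal C\|^2\le\mathbb E\langle J_1,J_2\rangle^2\le2n^2T^2\kappa^2(1+\zeta).$$

The statistic $\widehat\zeta$ has mean $\zeta$, and

$$\operatorname{Var}\widehat\zeta=\frac{4\langle J-I,\mathcal C(J-I)\rangle}{nT^2}+\frac{2\|\mathcal C\|^2}{n(n-1)T^2}\le6\kappa(\zeta+\zeta^2)+8\kappa^2(1+\zeta).$$

**(3) Coverage and size.** If $\kappa\le1/240$, then $10\operatorname{Var}\widehat\zeta\le(\zeta/2+140\kappa)^2$. By Chebyshev's inequality, $\zeta\le2\widehat\zeta+280\kappa$ with probability at least $0.9$, and step (1) gives coverage. If $\kappa>1/240$, then $U^{\mathrm{cv}}\ge\delta^{-4}\ge\Delta^{\mathrm{cv}}$ always. When $\Gamma=\Gamma_0$, we have $\zeta=0$ and $\mathbb E[\widehat\zeta]_+\le\sqrt8\,\kappa$, which gives the bound on $\mathbb EU^{\mathrm{cv}}$.

(c) Let $Z=(E_{2x-1}+sE_{2x})/\sqrt{2r}$. Here $x$ is uniform on $[d/2]$, and $s$ is a sign with $\mathbb E[s\mid x]=\beta v_x$, for $v\in\{\pm1\}^{d/2}$ and $0\le\beta\le1/2$. The matrix $T\Gamma$ is a direct sum of $2\times2$ correlation matrices with correlations $\pm\beta$. The assumptions therefore hold, and $\Delta^{\mathrm{cv}}=\beta^2$. At $\beta=0$ we have $\Gamma=\Gamma_0$.

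For uniform $v$, formula (9) gives

$$1+\chi^2\le\cosh(2n\beta^2/d)^{d/2}\le\exp(n^2\beta^4/d).$$

The choice $\beta^2=\frac14\min\{1,\sqrt d/n\}$ gives $\mathrm{TV}<1/4$, and the claim follows. ∎

### A.7 Mean Pearson correlation

Let $T'\ge2$, and let $x_{\ell i}$ and $y_{\ell i}$ be the rows of $X_\ell$ and $Y_\ell$. A correlation with a constant vector is defined to be $0$. Set

$$\widehat S^{\mathrm P}(H)=\frac1{nm}\sum_{\ell,i}\operatorname{Corr}(x_{\ell i}H,y_{\ell i}),\qquad S^{\mathrm P}(H)=\mathbb E\,\widehat S^{\mathrm P}(H).$$

Let $AC^{\mathrm P}$ and $\widehat{AC}^{\,\mathrm P}$ be the suprema of $S^{\mathrm P}$ and $\widehat S^{\mathrm P}$ over $H$.

**Theorem 4 (Pearson scores).**

(a) Under Assumption 1 alone,

$$\mathbb E\big|\widehat{AC}^{\,\mathrm P}-AC^{\mathrm P}\big|\le\mathbb E\sup_H\big|\widehat S^{\mathrm P}(H)-S^{\mathrm P}(H)\big|\le C_1\sqrt{T/n}$$

for an absolute constant $C_1$. The statistic $\widehat{AC}^{\,\mathrm P}-\widehat S^{\mathrm P}(H)+20C_1\sqrt{T/n}$ is a certificate. Its expectation exceeds the headroom by at most $22C_1\sqrt{T/n}$.

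(b) Suppose that each unit chooses its penalty among $q$ values by minimizing a cross-validated squared error on fixed folds of the training stimuli, with ties broken by order. Then (a) holds over all such models, with $C_1\sqrt{T/n}$ replaced by $C_qT/\sqrt n$, where $C_q$ depends only on $q$.

(c) Let $m=r$ divide $T$, and use a common penalty. Every estimator of $AC^{\mathrm P}$ has expected absolute error at least $c\min\{1,\sqrt{d/n}\}$ on some admissible population. Every certificate for $H=0$ has expectation at least $c\min\{1,\sqrt{d/n}\}$ on an admissible population with zero headroom.

*Proof.* (a) We use the following form of the Vapnik–Chervonenkis (VC) bound. For a class $\mathcal A$ of sets with VC dimension at most $\nu\ge1$, fixed points $x_\ell$, real weights $b_\ell$ and independent uniform signs $\epsilon_\ell$,

$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_\ell\epsilon_\ell b_\ell\mathbf 1_A(x_\ell)\Big|\le C\Big(\nu\sum_\ell b_\ell^2\Big)^{1/2}. \tag{12}$$

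This is Dudley's inequality combined with the covering bound $(2/\varepsilon)^{C\nu}$ in $L^2$ of any probability measure (Vershynin, 2018, Theorems 8.1.3 and 8.3.18). The measure used here gives $x_\ell$ mass proportional to $b_\ell^2$.

Let $\Pi$ be the centering projection on $\mathbb R^{T'}$. Put $\bar y=\Pi y/\|\Pi y\|$, or $\bar y=0$ if $y$ is constant. For $g\sim\mathcal N(0,I_{T'})$, decomposing $\bar y$ along $\Pi u$ and its orthogonal complement gives

$$\operatorname{Corr}(u,y)=\sqrt{\pi/2}\;\mathbb E_g\big[\operatorname{sign}\langle g,\Pi u\rangle\,\langle g,\bar y\rangle\big]. \tag{13}$$

This identity is familiar from one-bit compressed sensing (Plan and Vershynin, 2013). For $u=xH$, the sign in (13) equals $\operatorname{sign}\langle a,x\rangle$ with $a=H\Pi g\in\mathbb R^T$.

We symmetrize over subjects, and then move the averages over $i$ and $g$ outside the supremum:

$$\mathbb E\sup_H|\widehat S^{\mathrm P}-S^{\mathrm P}|\le\frac{\sqrt{2\pi}}{nm}\sum_i\mathbb E\sup_{a\in\mathbb R^T}\Big|\sum_\ell\epsilon_\ell\langle g,\bar y_{\ell i}\rangle\operatorname{sign}\langle a,x_{\ell i}\rangle\Big|.$$

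The sign is a difference of indicators of open homogeneous halfspaces, which form a class of VC dimension $T$. Apply (12) conditionally on the data and on $g$. Since $\mathbb E\sum_\ell\langle g,\bar y_{\ell i}\rangle^2\le n$, this proves the uniform bound.

The observed headroom $\widehat{AC}^{\,\mathrm P}-\widehat S^{\mathrm P}(H)$ differs from the true headroom by at most twice the uniform deviation. Markov's inequality gives the claims about the certificate.

(b) The prediction is now $xH_{j(x)}$, where $j(x)$ is the first minimizer of $q$ quadratic forms in $x$. For fixed $g$, the set where the sign in (13) is positive is a fixed Boolean combination of at most $q^2$ polynomial inequalities of degree at most two. The same holds for the set where it is negative. Each inequality ranges over a class of VC dimension at most $(T+1)^2$. By the Sauer–Shelah lemma, the combined class has VC dimension at most $T^2$ times a constant depending only on $q$. The proof of (a) now applies.

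(c) We use a hidden-direction construction, in the spirit of Diakonikolas et al. (2017). Define

$$\varphi(\xi)=\begin{cases}\operatorname{sign}\xi,&|\xi|\le\sqrt{2\log2},\\-\operatorname{sign}\xi,&|\xi|>\sqrt{2\log2}.\end{cases}$$

For a standard normal $\xi$, direct integration gives $\mathbb E[\xi\varphi(\xi)]=0$ and $\mathbb E[\varphi(\xi)\operatorname{sign}\xi]>1/2$. Since $\varphi$ is odd, its Hermite expansion has no terms of degree below three. Hence, for $z\sim\mathcal N(0,I_d)$ and unit vectors $v,v'$,

$$\big|\mathbb E[\varphi(\langle v,z\rangle)\varphi(\langle v',z\rangle)]\big|\le|\langle v,v'\rangle|^3\le\langle v,v'\rangle^2. \tag{14}$$

Let all rows of $Y_0$ equal one nonzero centered vector $y_0$. Define the population $P_v$ by

$$X=\frac{\sum_xz_xE_x}{\sqrt r\,\|z\|},\qquad Y=sY_0,\qquad \mathbb E[s\mid z]=\beta\varphi(\langle v,z\rangle),$$

where $s$ is a sign and $0\le\beta\le1$. It has $\|X\|=1$, $\|X\|_{\mathrm{op}}^2=1/r$ and $G=I/T$, so it is admissible.

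When $\beta=0$, every model has score $0$. When $\beta>0$, let $a\in\mathbb R^T$ equal $v_x$ on block $x$. The model $H=ay_0^\top$ gives every unit the correlation $s\operatorname{sign}\langle v,z\rangle$, so $AC^{\mathrm P}\ge\beta/2$.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and take $\beta^2=\min\{1,d/(10n)\}$. Revealing $z$ can only increase the divergence from the population $\beta=0$. By (9) and (14),

$$1+\chi^2\le\mathbb E\exp\big(n\beta^2\langle v,v'\rangle^2\big)\le(1-2n\beta^2/d)^{-1/2}\le\sqrt{5/4}.$$

The middle inequality holds because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/d$. Thus $\mathrm{TV}<1/4$, and both claims follow from Appendix A.3. ∎
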